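\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Reverse-Rank Calibration: The Detection Limit of Multi-class Outlier Detection with FDR Control under Arbitrary Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rare outliers can be and still be detected with distribution-free control of the false discovery rate (FDR), when the inliers come from $K$ classes in unknown proportions. With $n$ labeled points per class, the answer lies between $1/(Kn)$ and $1/n$. We show that it is given by one explicit random variable $W$, the largest of $K$ Simes statistics drawn from the ROC curves of the classes. For well-separated outliers of frequency $\epsilon$ whose expected number is large compared with $\log K$, consistent detection is possible if and only if $W/\epsilon\to0$ in probability. This holds for arbitrary class distributions, proportions and labeled sample sizes, and the lower bound covers every valid procedure. Given likelihood-ratio scores, the limit is attained by Reverse-Rank Calibration (RRC), which controls the FDR in finite samples for any scores and any label shift. With an accurate classifier, RRC also approaches oracle power for outliers that overlap the inliers. Two sharp transitions follow. For a symmetric classifier with error rate $b$, the limit jumps from $1/n$ to $1/(Kn)$ at $n=\log K/\log(1/b)$. For a high-dimensional Gaussian mixture we find the exact exponent of the limit, and Mahalanobis scores attain it.
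\end{abstract}

\noindent{\it Keywords:} Conformal inference, Open-set recognition, Instance-wise lower bound, Simes statistic, Phase transition

\section{Introduction}
We study the detection of outliers in a test sample whose inliers belong to several known classes. The problem occurs when one screens for new diseases, new species or new kinds of fraud. In these applications the known classes are often numerous, each has few labeled examples, and their frequencies change between training and deployment. The user wants a list of suspected outliers in which few entries are ordinary members of known classes.

Set-valued classifiers treat a point as an outlier when its prediction set is empty. \citet{guan} developed this approach under generalized label shift, with class-wise coverage as the guarantee. \citet{lin} proposed MMDCP, which uses Mahalanobis scores, avoids sample splitting, and targets the class-wise FDR and a summarized version of it. These criteria do not bound the FDR of the outlier list. In Table~2 of \citet{lin} they are met at level $0.05$, while the overall FDR of MMDCP is $0.129$. Those authors also leave a theory of power to future work.

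For one inlier class, both questions are well understood. The Benjamini--Hochberg (BH) procedure \citep{bh} on conformal $p$-values controls the FDR \citep{bates,marandon}, and \citet{mary} showed that outliers of frequency $\epsilon$ require about $1/\epsilon$ labeled inliers. With $K$ classes of $n$ points each, one can apply BH to the largest class-conditional $p$-value \citep{gazin}. This tolerates any label shift, but no $p$-value is below $1/(n+1)$, however large $K$ is. Pooling all $Kn$ points requires weights \citep{podkopaev,bhatta,jin}, and these depend on the test proportions. The proportions can be estimated under identifiability conditions \citep{garg,liu}. Without such conditions, \citet{choia} optimizes selection when the distributions on a finite partition are known. The work closest to ours is \citet{choib}, who obtains finite-sample FDR control for a given proposal set by maximizing a weighted conformal $p$-value over a confidence region built from pilot samples. To our knowledge, it has remained unknown how much any valid procedure can gain by pooling classes.

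We answer this question instance by instance. Let $F_k$ be the ROC curve for distinguishing class $k$ from the test distribution. Draw $n_k$ points from $F_k$, where $n_k$ is the labeled sample size of class $k$, and sort them as $U_{k(1)}\le\dots\le U_{k(n_k)}$. The smallest detectable outlier frequency has the order of
\begin{equation}\label{eq:W}
W=\max_{1\le k\le K}\ \min_{1\le j\le n_k}\frac{U_{k(j)}}{j}.
\end{equation}
Closed-set accuracy is known empirically to help in ranking outliers \citep{vaze}. The effect in \eqref{eq:W} is different, since it persists when the ranking is perfect. A group of unusual test points might be an unseen part of one class that has become very common. Excluding this explanation requires an upper bound on the frequency of every class, and that requires classification.

The paper makes three contributions. First, we propose Reverse-Rank Calibration (RRC), which pools the classes and controls the outlier FDR in finite samples, with a data-driven threshold and no pilot samples. Second, we prove a lower bound for all valid procedures that matches the performance of RRC. The result is a necessary and sufficient condition for consistent detection, Theorem~\ref{thm:main}, which is our main theorem. Third, we show that RRC approaches oracle power when an accurate classifier is available, in some cases with only two labeled points per class.

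Section~2 describes the model and the algorithm. Section~3 states the detection limit and the power results. Section~4 evaluates the limit in two models, and Section~5 concludes. The longer proofs are in the Appendix.

\section{RRC: Models and Algorithms}
\subsection{Models and Notation}
For $k\in[K]=\{1,\dots,K\}$, we observe $n_k\ge1$ labeled points $Z_{k1},\dots,Z_{kn_k}$ with law $P_k$. We also observe test points $X_1,\dots,X_m$ with law
\begin{equation}\label{eq:model}
Q=\sum_{k=1}^K\pi_kP_k+\epsilon G,\qquad \sum_{k=1}^K\pi_k+\epsilon=1.
\end{equation}
All observations are independent. The hidden label $Y_i$ equals $k$ if $X_i$ was drawn from $P_k$, and $0$ if it was drawn from the outlier law $G$. Write $m_k=\#\{i:Y_i=k\}$. An \emph{instance} is a choice of the laws and the nonnegative proportions in \eqref{eq:model}.

A procedure is a possibly randomized map from the observations to a set $R\subseteq[m]$. Put
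\[
\FDP=\frac{\#\{i\in R:Y_i\ne0\}}{1\vee|R|},\qquad \FDR=\EE[\FDP],\qquad
\mathrm{Power}=\EE\frac{\#\{i\in R:Y_i=0\}}{1\vee m_0}.
\]
The procedure is \emph{valid at level $\alpha$} if $\FDR\le\alpha$ for every instance.

RRC takes three inputs: an outlier score $s$, class scores $g_1,\dots,g_K$, and disjoint regions $B_1,\dots,B_K$. A large $s(x)$ suggests an outlier, a large $g_k(x)$ suggests class $k$, and $B_k$ is the region that a classifier assigns to class $k$. These inputs are fixed or fitted on independent data. Their quality affects only power.

\subsection{Reverse Conformal Ranks}
A labeled point of class $k$ represents $m_k/n_k$ test points. The resolution of a pooled calibration sample is therefore governed by
\[
w_*=1+\max_k m_k/n_k,
\]
which is unobserved. To bound it, we reverse the usual conformal comparison and rank the labeled points among the test points. Let $M_{kj}$ be the number of test points whose score $g_k$ is at least the $j$-th largest of $g_k(Z_{k1}),\dots,g_k(Z_{kn_k})$. Define
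\begin{equation}\label{eq:What}
\widehat W=1+\max_k\ \min_{1\le j\le n_k}M_{kj}/j.
\end{equation}
The inner minimum is the statistic of \citet{simes}. Similar minima of ratios are used to estimate mixture proportions \citep{blanchard}.

\begin{lemma}\label{lem:rank}
Conditionally on the test labels, $\PP(\widehat W\le\delta w_*)\le\delta$ for every $\delta>0$.
\end{lemma}
\begin{proof}
Fix a class $k$ attaining the maximum in $w_*$. Sort its $n_k+m_k$ labeled and test points by decreasing $g_k$, breaking ties at random. Let $\bar I_r$ be the proportion of labeled points among the first $r$. By exchangeability, $(\bar I_r)$ is a reverse martingale with mean $1/w_*$. The $j$-th labeled point has position at most $j+M_{kj}$, so $\max_r\bar I_r\ge1/\widehat W$. Doob's maximal inequality gives the claim.
\end{proof}
The proof involves only one class, so no correction for $K$ comparisons is needed.

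\subsection{RRC: Reverse-Rank Calibration}
Fix $\alpha\in(0,1)$ and a slack $\eta\in(0,1/4]$, and set
\[
q=\alpha\,\frac{1-2\eta}{1+\eta},\qquad \overline W=\frac{\widehat W}{\eta\alpha}.
\]
Let $D_k$ be the number of test points in $B_k$. Let $\hat a_{kl}$ be the proportion of the points $Z_{kl'}$, $l'\ne l$, that lie in $B_k$, with $\hat a_{kl}=0$ if $n_k=1$. Give $Z_{kl}$ the weight
\begin{equation}\label{eq:weights}
\hat v_{kl}=\begin{cases}\min\{D_k/(n_k\hat a_{kl}),\ 6\overline W\},&\hat a_{kl}\ge1/2,\\ 6\overline W,&\hat a_{kl}<1/2.\end{cases}
\end{equation}
The ratio $D_k/\hat a_{kl}$ is a class-wise version of the estimator of \citet{storey}. The confidence bound $\overline W$ is used in the manner of \citet{berger}, as is the confidence region of \citet{choib}. Algorithm~\ref{alg} is a weighted BH procedure with a data-dependent minimum list size.

\begin{algorithm}[ht]
\caption{Reverse-Rank Calibration (RRC)}\label{alg}
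\begin{algorithmic}
\Require Labeled and test data, inputs $s,g_k,B_k$, parameters $\alpha,\eta$, and a candidate set $\mathcal E\subseteq[m]$ (by default $\mathcal E=[m]$).
\State Step 1: Compute $\widehat W$ by \eqref{eq:What} and the weights $\hat v_{kl}$ by \eqref{eq:weights}.
\State Step 2: Put $R(t)=\{i\in\mathcal E:s(X_i)\ge t\}$ and $S(t)=\sum_{k,l}\hat v_{kl}\one\{s(Z_{kl})\ge t\}$.
\State Step 3: Let $T$ be the smallest $t\in\{s(X_i):i\in\mathcal E\}$ such that
\begin{equation}\label{eq:rule}
S(t)\le q\,|R(t)|\qquad\text{and}\qquad |R(t)|\ge 75\,\overline W/(\eta^2\alpha).
\end{equation}
\State \Return $R=R(T)$, or $R=\emptyset$ if there is no such $t$.
\end{algorithmic}
\end{algorithm}

If any real $t$ satisfies \eqref{eq:rule}, then so does the smallest score in $R(t)$, and hence $R\supseteq R(t)$.

\begin{theorem}\label{thm:fdr}
For all $K$, $n_1,\dots,n_K$, $m$ and all inputs $s,g_k,B_k$, RRC satisfies
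\[
\EE[\FDP\mid Y_1,\dots,Y_m]\le\alpha.
\]
This remains true if the set $\mathcal E$ and the features of the outliers depend arbitrarily on the other data.
\end{theorem}
The proof is in Appendix~A.1. The freedom in $\mathcal E$ lets us add outlier FDR control to any set-valued classifier, including MMDCP.

\begin{corollary}
Let $\mathcal C_1,\dots,\mathcal C_m\subseteq[K]$ be any prediction sets. Run RRC with $\mathcal E=\{i:\mathcal C_i=\emptyset\}$, and replace $\mathcal C_i$ by any nonempty set for $i\in\mathcal E\setminus R$. No class loses coverage, and the remaining empty sets form an outlier list with $\FDR\le\alpha$.
\end{corollary}
\begin{proof}
The sets only grow, and those that stay empty are indexed by $R$.
\end{proof}

\begin{remark}
The constants in \eqref{eq:rule} are large. A simpler rule is valid for a region $A$ fixed in advance. Let $N$ count the labeled points in $A$, and report the test points in $A$ if there are at least $4\widehat W(1+N)/\alpha^2$ of them. Given the labels, the number $V$ of test inliers in $A$ is independent of $N$, and $\EE V\le w_*\EE N$. Since $N$ is a sum of independent indicators, $\EE N\cdot\EE(1+N)^{-1}\le1$. Lemma~\ref{lem:rank} with $\delta=\alpha/2$ then gives $\FDR\le\alpha/2+\alpha/2$.
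\end{remark}

\section{Theoretical Results}
From now on $\mathcal E=[m]$. Limits refer to sequences of problems in which the instance, $K$, the $n_k$ and $m$ may all vary. Write $N(A)=\sum_kn_kP_k(A)$ for the expected number of labeled points in a set $A$.

\begin{assumption}\label{a1}
$\epsilon>0$ and $\pi_k>0$ for all $k$.
\end{assumption}
\begin{assumption}\label{a2}
$m\epsilon/\log(2K)\to\infty$.
\end{assumption}
\begin{assumption}\label{a3}
There are sets $A$ with $G(A)\to1$ and $N(A)=O(1)$.
\end{assumption}

Assumption~\ref{a1} is in force for every instance at which we evaluate power. It ensures that $L_k=dP_k/dQ$ exists, and it places no lower bound on the proportions. Assumption~\ref{a2} asks for more than logarithmically many outliers. Assumption~\ref{a3} says that the outliers lie where labeled points rarely fall, so that calibration is the only obstacle. The lower bound uses neither of the last two assumptions, and Section~3.2 treats overlapping outliers.

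\subsection{The Detection Limit}
The ROC curve of class $k$ is the distribution function
\[
F_k(u)=\sup\Big\{\int\phi\,dP_k:\ 0\le\phi\le1,\ \int\phi\,dQ\le u\Big\}.
\]
Let $U_{kl}\sim F_k$ be independent and define $W$ by \eqref{eq:W}. For given class scores, define $W_g$ by the same formula with $U_{kl}=Q\{x:g_k(x)\ge g_k(Z_{kl})\}$. By the Neyman--Pearson lemma, $W_g$ has the law of $W$ when $g_k=L_k$ and ties are broken by independent uniform variables attached to the observations. The ratio $L_k$ is also the score used for prediction sets by \citet{guan}.

For $n$ independent uniform variables with order statistics $V_{(j)}$, the identity of \citet{simes} states that
\begin{equation}\label{eq:simes}
\PP\big(\min_jV_{(j)}/j\le x/n\big)=x,\qquad 0\le x\le1.
\end{equation}
Since $F_k(u)\le u/\pi_k$, it follows that $\PP(W\le x\max_k\pi_k/n_k)\le x$. Also $W\le1/\min_kn_k$. In a balanced problem, $W$ thus ranges between the orders $1/(Kn)$ and $1/n$.

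\begin{theorem}\label{thm:lower}
Fix an instance, $w>0$ and $C\ge6$. Put
\[
\Theta=-\log\PP(W<w)\in[0,\infty],\qquad \gamma=\alpha e^{C\epsilon/w}+2e^{-C/2}.
\]
For every $m$, every procedure that is valid at level $\alpha$ satisfies
\[
\PP(R=\emptyset)\ \ge\ \max\Big\{1-\gamma-\frac1{2\sqrt\Theta},\ \frac{(1-\gamma)_+^2}{1+1/\Theta}\Big\}-\alpha.
\]
\end{theorem}
The proof is in Appendix~A.2. The procedure may use the labeled data in any way, with or without splitting, and it may be designed with full knowledge of the instance at hand. The main step of the proof shows that, up to a constant factor, the Simes statistic gives the best possible bound on the frequency of a class. This holds at every scale of probability, including the scale $1/K$ that matters for the worst of $K$ classes.

\begin{remark}\label{rem:delta}
The bound does not depend on instances consisting mostly of outliers. Let $\delta\in(0,1]$, and require validity only at the given instance and at instances with outlier frequency at most $\delta+\max_k\pi_k$. Then Theorem~\ref{thm:lower} holds with $\epsilon/\delta$ in place of $\epsilon$ in $\gamma$. We prove this version.
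\end{remark}

\begin{theorem}\label{thm:upper}
Let $A=\{s\ge t\}$, $x\ge1$ and $0<w\le\eta^3\alpha^2Q(A)/(450x)$. Then RRC reports every test point in $A$ with probability at least
\[
1-\PP(W_g>w)-(K+1)e^{-mw/3}-N(A)/x.
\]
\end{theorem}
The proof is in Appendix~A.3. We say that \emph{consistent detection is possible} if there are procedures, valid at levels $\alpha\to0$, whose power tends to one.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a1}--\ref{a3}, consistent detection is possible if and only if
\[
W/\epsilon\to0\quad\text{in probability.}
\]
In that case it is achieved by RRC with $s=\one_A$ and any class scores for which $W_g/\epsilon\to0$ in probability, in particular the likelihood ratios.
\item[(ii)] Under Assumption~\ref{a1}, if $W/\epsilon\to\infty$ in probability, then every sequence of procedures valid at a fixed level $\alpha$ has power at most $2\alpha+o(1)$.
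\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $W_g/\epsilon\to0$. Choose $w=o(\epsilon)$ with $\PP(W_g>w)\to0$ and $mw/\log(2K)\to\infty$. Take $x=(\epsilon/w)^{1/2}$, $\alpha=(w/\epsilon)^{1/8}$ and $\eta=1/4$. Since $Q(A)\ge\epsilon G(A)$, Theorem~\ref{thm:upper} eventually applies, and its bound tends to one. As $m\epsilon\to\infty$ and $G(A)\to1$, the power tends to one. Validity is Theorem~\ref{thm:fdr}.

For the converse, note that $\mathrm{Power}\le\PP(R\ne\emptyset)$. Suppose $\PP(W\ge c\epsilon)\ge c$ along a subsequence, for some $c>0$. Apply Theorem~\ref{thm:lower} with $w=c\epsilon$ and $C=6$. Then $\Theta\ge c$, and $\gamma\to2e^{-3}<1$ when $\alpha\to0$. Hence $\PP(R=\emptyset)$ stays bounded away from zero.

For (ii), choose $w$ with $w/\epsilon\to\infty$ and $\PP(W<w)\to0$, and take $C=(w/\epsilon)^{1/2}$. Then $\Theta\to\infty$ and $\gamma\to\alpha$.
\end{proof}

For $K=1$ and $\epsilon\le1/2$ the condition reads $n_1\epsilon\to\infty$, in agreement with \citet{mary}. For bounded sample sizes it also has a simple form.

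\begin{corollary}
Under Assumptions~\ref{a1}--\ref{a3}, if $\max_kn_k$ is bounded, consistent detection is possible if and only if $\sum_k\{1-F_k(c\epsilon)\}^{n_k}\to0$ for every $c>0$.
\end{corollary}
\begin{proof}
Let $U^*=\max_kU_{k(1)}$. Then $U^*/\max_kn_k\le W\le U^*$, and $\PP(U^*\le u)=\prod_k[1-\{1-F_k(u)\}^{n_k}]$.
\end{proof}

\subsection{Power for Overlapping Outliers}
An oracle who knows the instance can choose the largest region $A=\{s\ge t\}$ whose marginal FDR
\[
\mFDR(A)=\sum_k\pi_kP_k(A)\big/Q(A)
\]
is at most $\alpha$. To compare RRC with this oracle, write $a_k=1-b_k=P_k(B_k)$ for the recall of the classifier on class $k$, and $\varphi_k=\pi_ka_k/Q(B_k)$ for its precision. Put
\[
\Gamma(A)=\sum_k\pi_kP_k(A)/\varphi_k .
\]

\begin{theorem}\label{thm:oracle}
Fix $\alpha$ and $\eta$, and let $A=\{s\ge t\}$ with $t$ nonrandom. Suppose that $n_k\ge2$ and $b_k\le1/4$ for all $k$, and that $\max_kb_k/n_k\to0$. Suppose also that $\widehat W=O_p(m\omega)$ for numbers $\omega$ satisfying
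\begin{equation}\label{eq:omega}
\omega\Big\{1+\sum_kb_kP_k(A)\Big\}=o(Q(A)).
\end{equation}
If $\limsup\Gamma(A)/Q(A)<q$, then RRC reports every test point in $A$ with probability tending to one.
\end{theorem}
The proof is in Appendix~A.4. We have $\Gamma(A)/Q(A)\le\mFDR(A)/\min_k\varphi_k$, and $q\to\alpha$ as $\eta\to0$. So when the precisions tend to one uniformly, RRC with small $\eta$ recovers the oracle's discoveries at any fixed level below $\alpha$. The sample sizes $n_k$ need not grow.

\section{Examples}
In both examples $K\to\infty$, $n_k=n$ and $\pi_k=(1-\epsilon)/K$. Procedures must still be valid for all proportions. The proofs are in Appendix~A.5.

\subsection{A Classifier with Symmetric Errors}
Each observation is a pair $(J,O)$ of independent variables, a predicted label and an outlier score. In class $k$, the label $J$ equals $k$ with probability $1-b$ and is otherwise uniform on the other labels, and $O\sim G_0$. For outliers, $J$ is uniform and $O\sim G_1$. The laws $G_0,G_1$ and the error rate $b\in(0,1/4]$ may vary with $K$. Take $s=O$, $B_k=\{J=k\}$ and $g_k=\one_{B_k}$.

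\begin{corollary}\label{cor:sym}
Fix $\alpha$, $\eta$ and $\delta>0$. Let $n^*=\log K/\log(1/b)$ and suppose $n\epsilon\to0$.
\begin{enumerate}
\item[(i)] If $n\le(1-\delta)n^*$, every valid procedure has power at most $2\alpha+o(1)$, for all $m$, $G_0$ and $G_1$.
\item[(ii)] Suppose $n\ge\max\{2,(1+\delta)n^*\}$, $Kn\epsilon\to\infty$ and $m\ge Kn\log K$. Let $A=\{O\ge t\}$ satisfy $\liminf G(A)>0$ and $\limsup\mFDR(A)/(1-b)<q$. Then RRC reports every test point in $A$ with probability tending to one.
\end{enumerate}
\end{corollary}
Below $n^*$, the $K$ labeled samples give the same order of resolution as one of them. Just above $n^*$, they give that of $Kn$ points. Throughout the range $1/(Kn)\ll\epsilon\ll1/n$ of part (ii), a nonempty BH list based on the largest class-conditional $p$-value must have at least $m/\{\alpha(n+1)\}$ entries, far more than there are outliers.

\subsection{A Gaussian Mixture with Mahalanobis Scores}
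Let $P_k=\mathcal N(\mu e_k,I_K)$, where $e_k$ is the $k$-th coordinate vector and $\mu=\sqrt{2r\log K}$. As in the simulations of \citet{lin}, the outliers have inflated variance: $G=\mathcal N(0,\sigma^2I_K)$ with fixed $\sigma>1$. With the squared Mahalanobis distances $d_k(x)=\|x-\mu e_k\|^2$, take
\[
s=\min_kd_k,\qquad A=\{s\ge(1+\sigma^2)K/2\},\qquad g_k=\one_{A^c}\,\frac{e^{-d_k/2}}{\sum_je^{-d_j/2}}.
\]

\begin{corollary}\label{cor:gauss}
Fix $n\ge1$, $r>0$ and $\beta>0$. Let $\epsilon=K^{-\beta}$, suppose Assumption~\ref{a2} holds, and put
\[
\beta^*=\min\Big\{1,\ \big(\sqrt r-1/\sqrt n\big)_+^2+\big(\sqrt r-1\big)_+^2\Big\}.
\]
If $\beta<\beta^*$, RRC with these scores achieves consistent detection. If $\beta>\beta^*$, every procedure valid at a fixed level $\alpha$ has power at most $2\alpha+o(1)$.
\end{corollary}
For $1/n<r<1$ the Bayes classifier errs with probability tending to one, yet $\beta^*>0$. Pooling can thus improve the limit by a power of $K$ even when almost no test point can be classified correctly.

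\section{Conclusion}
Under arbitrary label shift, the frequency at which well-separated outliers become detectable with FDR control is determined by the ROC curves of the inlier classes, through the variable $W$. RRC attains this limit and is valid in finite samples.

The results have three limitations. The upper bounds take the scores as given and do not include the cost of learning them. The constants in Algorithm~\ref{alg} were chosen to keep the proofs short and are too conservative for moderate samples; we report no experiments. Finally, when the outliers overlap the inliers and the classes also overlap each other, our upper and lower bounds need not match. The optimal power in that case remains open.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:fdr}}
We first prove a maximal inequality by the classical Poissonization argument \citep[Section~3.5]{vdv}. All processes below are left-continuous in $t$, so suprema may be taken over rational $t$. Put $\kappa=e/(e-1)$.

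\begin{lemma}\label{lem:max}
Let $\xi_j,T_j$ be finitely many mutually independent real variables, with $\xi_j$ bounded. Let $\varsigma\in\{-1,1\}$ and $v,B,\theta>0$, and suppose $\EE\xi_j^2\le v\EE\xi_j$ and $\varsigma\xi_j\le B$. Put $H(t)=\sum_j\xi_j\one\{T_j\ge t\}$ and $\mu(t)=\EE H(t)$. Then
\[
\EE\sup_t\big[\varsigma\{H(t)-\mu(t)\}-\theta\mu(t)\big]\le\frac{\kappa^2v}{2\theta}+\frac{\kappa B}3.
\]
\end{lemma}
\begin{proof}
Replace each term of $H$ by an independent Poisson$(1)$ number of independent copies, the first copy being the original term. Call the sum $H'$. Given the original variables, its mean is $(1-e^{-1})H+e^{-1}\mu$. By Jensen's inequality, the left side is at most $\kappa\,\EE\sup_tY(t)$, where $Y=\varsigma(H'-\mu)-\theta\mu/\kappa$.

As $t$ decreases, $H'$ has independent compound Poisson increments. For $0<\lambda<3/B$ and $x\le B$ we have $e^{\lambda x}-1-\lambda x\le\lambda^2x^2/\{2(1-\lambda B/3)\}$. Hence the increments over any interval satisfy
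\[
\log\EE e^{\lambda\varsigma(\Delta H'-\Delta\mu)}\le\frac{\lambda^2v\,\Delta\mu}{2(1-\lambda B/3)}.
\]
For $1/\lambda=\kappa v/(2\theta)+B/3$ the right side equals $\lambda\theta\Delta\mu/\kappa$. Thus $e^{\lambda Y(t)}$ is a supermartingale in decreasing $t$ with mean at most one. Its maximal inequality gives $\PP(\sup Y>x)\le e^{-\lambda x}$, so $\EE\sup Y\le1/\lambda$.
\end{proof}

Condition on the test labels. Let $V(t)$ count the test inliers with $s(X_i)\ge t$, and let $\mu(t)=\EE V(t)=\sum_km_kP_k(s\ge t)$.

\medskip\noindent\emph{Step 1: an unbiased minorant of $S$.}
For $a\in[0,1]$ and $(y,z)\in[0,1]^2$ define
\[
\ell_a(y,z)=\begin{cases}y(2a-z)/a^2,&a\ge1/3,\\(1-2z)/(1-2a),&a<1/3.\end{cases}
\]
This function is affine in each argument and has three properties.
\begin{enumerate}
\item[(a)] $-3\le\ell_a\le6$.
\item[(b)] $\ell_a(y,z)\le y/z$ for $z\ge1/2$. In the first case this follows from $(a-z)^2\ge0$, and in the second $\ell_a\le0$.
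\item[(c)] If $y,z$ are independent Bernoulli$(a)$ variables, then $\EE\ell_a=1$ and $\EE\ell_a^2\le9$. The second moment is $a^{-2}$ in the first case and $(1-2a)^{-2}$ in the second.
\end{enumerate}
For a class with $m_k\ge1$ and $n_k\ge2$, let $a_k=P_k(B_k)$, let $y_k$ be the proportion of its test points in $B_k$, and put
\[
\widetilde S_k(t)=\frac{m_k}{n_k}\sum_l\ell_{a_k}(y_k,\hat a_{kl})\one\{s(Z_{kl})\ge t\}.
\]
For all other classes put $\widetilde S_k(t)=m_k\one\{s(Z_{k1})\ge t\}$. Let $\widetilde S=\sum_k\widetilde S_k$. Since $D_k\ge m_ky_k$, properties (a) and (b) show that
\begin{equation}\label{eq:minor}
\widetilde S(t)\le S(t)\ \text{ for all }t\quad\text{on the event }\{\overline W\ge w_*\}.
\end{equation}

\noindent\emph{Step 2: reduction to independent terms.}
We use the representation of $U$-statistics in \citet[Section~5]{hoeffding}. Suppose $m_k\ge1$ and $n_k\ge2$. Let $J_k=\min\{m_k,\lfloor n_k/2\rfloor\}$ and $\rho_k=m_k/J_k\le3w_*$. Randomly permute the test points of class $k$, and separately its labeled points, to obtain $X'_j$ and $Z'_j$. Set
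\[
H_k(t)=\sum_{j=1}^{J_k}\rho_k\,\ell_{a_k}\big(\one_{B_k}(X'_j),\one_{B_k}(Z'_{2j})\big)\,\one\{s(Z'_{2j-1})\ge t\}.
\]
For the other classes set $H_k=\widetilde S_k$. Because $\ell_a$ is affine in each argument, $\widetilde S$ is the average of $H=\sum_kH_k$ over the permutations. By (a) and (c), $H$ has mean $\mu$ and satisfies the conditions of Lemma~\ref{lem:max} with $\varsigma=-1$, $v=27w_*$ and $B=9w_*$. By Jensen's inequality, the conclusion of the lemma also holds with $\widetilde S$ in place of $H$. The lemma applies to $V$ with $\varsigma=v=B=1$.

\medskip\noindent\emph{Step 3: the FDR bound.}
With $\theta_1=\eta/5$ and $\theta_2=4\eta/\{5(1+\eta)\}$,
\[
V-(1+\eta)\widetilde S=(V-\mu-\theta_1\mu)+(1+\eta)(\mu-\widetilde S-\theta_2\mu).
\]
Let $\Delta\ge0$ be the supremum of the left side over $t$. Using $\eta\le1/4$ and $w_*\ge1$,
\[
\EE\Delta\le\frac{5\kappa^2}{2\eta}+\frac\kappa3+\frac{135\kappa^2(1+\eta)^2w_*}{8\eta}+3\kappa(1+\eta)w_*
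\le(6.3+0.2+66.1+1.5)\frac{w_*}\eta\le\frac{75w_*}\eta.
\]
If $\overline W\ge w_*$ and $R\ne\emptyset$, then \eqref{eq:rule} and \eqref{eq:minor} give
\[
\FDP\le\frac{(1+\eta)S(T)+\Delta}{|R|}\le(1+\eta)q+\frac{\eta^2\alpha\Delta}{75w_*}.
\]
By Lemma~\ref{lem:rank}, $\PP(\overline W<w_*)\le\eta\alpha$. Therefore $\EE[\FDP]\le\eta\alpha+(1-2\eta)\alpha+\eta\alpha=\alpha$. Neither this argument nor Lemma~\ref{lem:rank} used any property of $\mathcal E$ or of the outliers. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Remark~\ref{rem:delta}}
Let $p_k=\PP(U_{k(j)}\ge jw\text{ for all }j\le n_k)$, so that $\Theta=-\sum_k\log(1-p_k)$. We may assume $\Theta>0$. The symbol $\EE$ refers to the given instance. The next lemma uses a clipped likelihood ratio, as in robust testing \citep{huber}.

\begin{lemma}\label{lem:clip}
Suppose $p_k>0$ and put $h=C/(n_kw)$. There is a law $P_k^\circ\ll P_k$ with $P_k^\circ\le hQ$ such that $\Lambda_k=\prod_l(dP_k^\circ/dP_k)(Z_{kl})$ satisfies
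\[
\EE\big[\Lambda_k\one\{\Lambda_k>1/p_k\}\big]\le2e^{-C/2}.
\]
\end{lemma}
\begin{proof}
Drop the index $k$. Let $f$ be the nonincreasing rearrangement on $(0,1]$ of $L$ under $Q$. By the Neyman--Pearson lemma, $f$ is the density of $F$. Since $p>0$, the interval $\{f>0\}$ has length at least $nw$. The continuous function $c\mapsto\int\min(cf,h)$ therefore increases from $0$ to a limit of at least $hnw=C>1$. Choose $c$ at which it equals one, and define
\[
dP^\circ=\min(cL,h)\,dQ,\qquad \lambda(u)=\min\{c,h/f(u)\},
\]
with $h/0=\infty$. The function $\lambda$ is nondecreasing, and $dP^\circ/dP=\min(c,h/L)$. Hence $\Lambda$ has the law of $\prod_l\lambda(U_l)$ for independent $U_l$. These have density $f$ if the sample comes from $P$, and density $\min(cf,h)$ if it comes from $P^\circ$.

Put $\lambda_0=\prod_{j\le n}\lambda(jw)$. Under $P$, the product has mean one, and it is at least $\lambda_0$ on the event that defines $p$. Thus $\lambda_0\le1/p$.

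Under $P^\circ$, the product can exceed $\lambda_0$ only if $\lambda(U_{(j)})>\lambda(jw)$ for some $j$. This requires both $U_{(j)}>jw$ and $\lambda(jw)<c$. The latter inequality means $cf(jw)>h$, so the density of the $U_l$ equals $h$ on $(0,jw]$. The number of $U_l$ in this interval is then binomial with mean $Cj$. By Chernoff's bound and $C\ge6$,
\[
\PP^\circ(U_{(j)}>jw)\le(Ce^{1-C})^j\le e^{-Cj/2}.
\]
Summing over such $j$ gives $\PP^\circ(\Lambda>1/p)\le2e^{-C/2}$, which is the claim.
\end{proof}

Let $o=d(\epsilon G)/dQ\in[0,1]$ be the posterior probability of being an outlier, and define the statistic
\[
\psi=\frac{\sum_{i\in R}o(X_i)}{1\vee|R|}\in[0,1].
\]
Given the observations and $R$, the mean of the FDP is $\one\{R\ne\emptyset\}-\psi$. Validity at the given instance therefore implies
\begin{equation}\label{eq:empty}
\PP(R=\emptyset)\ge\EE(1-\psi)-\alpha.
\end{equation}

\noindent\emph{Step 1: an instance in which class $k$ contains the outliers.}
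Fix $k$ with $p_k>0$ and $\delta\in(0,1]$; Theorem~\ref{thm:lower} is the case $\delta=1$. Define a measure $\nu$ by
\[
\frac{d\nu}{dQ}=\max\Big\{\frac\delta h\frac{dP_k^\circ}{dQ},\ o\Big\}\le o+\delta(1-o).
\]
In the new instance, class $k$ has proportion $|\nu|$, the total mass of $\nu$, and law $P_k'=\nu/|\nu|$. Each class $j\ne k$ keeps its law and has proportion $(1-\delta)\pi_j$. The rest of $Q$ is the outlier component. Since $\sum_j\pi_jL_j=1-o$, this remainder has $Q$-density between $0$ and $\delta+\pi_kL_k$. So the instance is well defined, its test distribution is again $Q$, and its outlier frequency is at most $\delta+\pi_k$.

In this instance a test point at $x$ is an inlier with probability at least $o(x)$. By validity, the mean of $\psi$ there is at most $\alpha$. Moreover $|\nu|\le\delta/h+\epsilon$, so $P_k^\circ\le(1+h\epsilon/\delta)P_k'$. The laws of the observations in the two instances differ only in the labeled sample of class $k$. Hence
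\[
\EE[\Lambda_k\psi]\le\alpha(1+h\epsilon/\delta)^{n_k}\le\alpha e^{C\epsilon/(\delta w)}.
\]

\noindent\emph{Step 2: truncation.}
Let $\Lambda_k^*$ be a convex combination of $\min(\Lambda_k,1/p_k)$ and the constant $1/p_k$ that has mean one. It exists because these two have means at most one and at least one. The difference $\Lambda_k^*-\min(\Lambda_k,1/p_k)$ is nonnegative, and by Lemma~\ref{lem:clip} its mean is at most $2e^{-C/2}$. Therefore
\[
\EE[\Lambda_k^*\psi]\le\gamma,\qquad \Var(\Lambda_k^*)\le(1-p_k)/p_k.
\]

\noindent\emph{Step 3: averaging over classes.}
We finish with the second moment method \citep{ingster}. If some $p_k=1$, set $\Lambda^*=\Lambda_k^*=1$. Otherwise set $\theta_k=-\log(1-p_k)\le p_k/(1-p_k)$ and $\Lambda^*=\sum_{k:p_k>0}\theta_k\Lambda_k^*/\Theta$. The $\Lambda_k^*$ are independent, so in both cases
\[
\EE\Lambda^*=1,\qquad\Var(\Lambda^*)\le1/\Theta,\qquad\EE[\Lambda^*\psi]\le\gamma.
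\]
Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\EE\psi&=\EE[\Lambda^*\psi]-\operatorname{Cov}(\Lambda^*,\psi)\le\gamma+1/(2\sqrt\Theta),\\
1-\gamma&\le\EE[\Lambda^*(1-\psi)]\le\{(1+1/\Theta)\,\EE(1-\psi)\}^{1/2}.
\end{align*}
Substituting these into \eqref{eq:empty} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Condition on labeled data with $W_g\le w$. For each $k$ there is then an index $j$ such that $M_{kj}$ is binomial with mean at most $jmw$. By Chernoff's bound it exceeds $2jmw$ with probability at most $e^{-mw/3}$. Hence, for every $w>0$,
\begin{equation}\label{eq:transfer}
\PP(\widehat W>1+2mw)\le\PP(W_g>w)+Ke^{-mw/3}.
\end{equation}
We may assume $mw\ge1$, since otherwise the stated bound is negative. More than $x$ labeled points lie in $A$ with probability at most $N(A)/x$. Also $\PP\{|R(t)|<mQ(A)/2\}\le e^{-mQ(A)/8}\le e^{-mw/3}$. Outside these three events, $\overline W\le3mw/(\eta\alpha)$. Using $q\ge2\alpha/5$, we obtain
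\[
S(t)\le6\overline Wx\le\frac{\eta^2\alpha\,mQ(A)}{25}\le q|R(t)|,\qquad
\frac{75\overline W}{\eta^2\alpha}\le\frac{mQ(A)}2\le|R(t)|.
\]
Thus $t$ satisfies \eqref{eq:rule}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
Since $1\le\widehat W=o_p(mQ(A))$, we have $mQ(A)\to\infty$ and $|R(t)|=mQ(A)\{1+o_p(1)\}$. The second condition in \eqref{eq:rule} therefore holds with probability tending to one. It remains to show that $S(t)\le m\Gamma(A)+o_p(mQ(A))$. Note that $\Gamma(A)=\sum_kQ(B_k)P_k(A)/a_k=O(Q(A))$.

Let $\bar v=cm\omega$. For a large constant $c$, the event $\{6\overline W\le\bar v\}$ has probability arbitrarily close to one. On this event,
\[
\hat v_{kl}\le\min\Big\{\frac{D_k}{n_ka_k},\bar v\Big\}+\frac{2D_k|\hat a_{kl}-a_k|}{n_ka_k}+\bar v\one\{\hat a_{kl}<1/2\}.
\]
Let $S_1,S_2,S_3$ be the sums of these three terms over the labeled points in $A$. For each $k$ and $l$, the variables $D_k$, $\hat a_{kl}$ and $Z_{kl}$ are independent, and $\Var(\hat a_{kl})\le2b_k/n_k$. Since $a_k\ge3/4$, Chebyshev's inequality gives $\PP(\hat a_{kl}<1/2)\le32b_k/n_k$. Hence
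\[
\EE S_2\le2m\Gamma(A)\max_k\sqrt{2b_k/n_k},\qquad \EE S_3\le32\,\bar v\sum_kb_kP_k(A),
\]
and both are $o(mQ(A))$.

Given the test sample, $S_1$ is a sum of independent terms in $[0,\bar v]$. Its conditional mean is at most $H=\sum_kD_kP_k(A)/a_k$, and its conditional variance is at most $\bar vH$. Because the $B_k$ are disjoint, $H$ is a sum of $m$ independent terms in $[0,4/3]$, and $\EE H=m\Gamma(A)$. Therefore
\[
S_1\le m\Gamma(A)+O_p\big(\sqrt{(1+\bar v)m\Gamma(A)}\big)=m\Gamma(A)+o_p(mQ(A)).\qquad\qed
\]

\subsection{Proofs of Corollaries~\ref{cor:sym} and~\ref{cor:gauss}}
\begin{proof}[Proof of Corollary~\ref{cor:sym}]
(i) For large $K$, on $\{J\ne k\}$ we have $L_k\le bK/\{(K-1)(1-\epsilon)\}\le2b$. Hence $F_k(u)\le1-b+2bu$. So $U_{kl}$ stochastically dominates a variable that is $0$ with probability $1-b$ and otherwise uniform on $[0,1/2]$. By \eqref{eq:simes}, $\PP\{\min_jU_{k(j)}/j\ge1/(4n)\}\ge b^n/2$. Since $Kb^n\ge K^\delta$, we have $W\ge1/(4n)$ with probability tending to one. Now apply Theorem~\ref{thm:main}(ii).

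(ii) Let $\mathrm h$ be the binary entropy in nats, and fix $c\in(0,1/6)$ with $(1+\delta)\{1-c-\mathrm h(c)\}>1$. Since $\log(1/b)\ge1$, the probability that class $k$ has at most $cn$ labeled points in $B_k$ is at most
\[
e^{n\mathrm h(c)}b^{(1-c)n}\le b^{n\{1-c-\mathrm h(c)\}}=o(1/K).
\]
As $Q(B_k)=1/K$, we get $W_g\le1/(cKn)$ with probability tending to one. By \eqref{eq:transfer} and $m\ge Kn\log K$, we have $\widehat W=O_p(m\omega)$ with $\omega=1/(Kn)=o(Q(A))$. Further, $b/n\le b\log(1/b)/\log K\to0$, and
\[
\omega\sum_kb_kP_k(A)\le\frac bn\cdot\frac{Q(A)}{1-\epsilon}.
\]
Thus \eqref{eq:omega} holds. Finally $\varphi_k=(1-\epsilon)(1-b)$ and $\epsilon\to0$, so Theorem~\ref{thm:oracle} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Since $\mu=o(\sqrt K)$, chi-square tail bounds give $P_k(A)\le e^{-cK}$ and $G(A^c)\le e^{-cK}$ for some $c>0$ and large $K$. In particular Assumption~\ref{a3} holds. Put
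\[
\lambda=\sqrt{2\log K},\quad\rho=\sqrt r,\quad\tau=1/\sqrt n,\quad h=\min(\rho,1),\quad\chi=1+2\rho h-h^2.
\]
Let $\bar P=K^{-1}\sum_jP_j$ and $E_k(x)=\sum_{j\ne k}e^{\mu(x_j-x_k)}$. Then $d\bar P/dP_k=(1+E_k)/K$ and $g_k=\one_{A^c}/(1+E_k)$. Fix a small $\delta>0$.

\emph{Upper bound.} We may assume $\rho>\tau$, since otherwise $\beta^*=0$. Let $u=\tau/\rho<1$ and $d=\chi-2r+2\rho\tau$. Because $\rho/h\ge1$ and $\tau/h\le1$, under $P_k$ we have
\[
\EE\Big(\sum_{j\ne k}e^{\mu x_j}\Big)^u\le\EE\Big(\sum_{j\ne k}e^{h\lambda x_j}\Big)^{\tau/h}\le K^{(1+h^2)\tau/h}=K^{u\chi}.
\]
Also $\EE e^{-u\mu x_k}=K^{\tau^2-2\rho\tau}$. By independence, $\EE E_k^u\le K^{ud-\tau^2}$. Consider the set $\Omega_k=\{E_k\le K^{d+\delta}\}\setminus A$, which is an upper level set of $g_k$. By Markov's inequality, $P_k(\Omega_k^c)\le K^{-1/n-u\delta}+e^{-cK}$. With probability tending to one, every class $k$ therefore has a labeled point in $\Omega_k$. Since $1-d+\tau^2=(\rho-\tau)^2+(\rho-h)^2$,
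\[
Q(\Omega_k)\le K^{-1}\big\{1+K^{(1-u)(d+\delta)}K^{ud-\tau^2}\big\}+e^{-cK}\le3K^{-\beta^*+\delta}.
\]
Thus $W_g\le3K^{-\beta^*+\delta}$ with probability tending to one, and Theorem~\ref{thm:main}(i) applies when $\beta<\beta^*$.

\emph{Lower bound.} For $0<h'<h$, the number of $j\ne k$ with $x_j\ge h'\lambda$ is binomial under $P_k$, with mean $K^{1-h'^2+o(1)}\to\infty$. Taking $h'$ close to $h$ shows that $\sum_{j\ne k}e^{\mu x_j}\ge K^{\chi-\delta}$ with probability tending to one. Let $H$ be the intersection of this event with $\{x_k\le t\lambda\}$, where $t=(\rho-\tau)_++\delta$. For small $\delta$ we have $0<\rho-t<\tau$, so
\[
P_k(H)=K^{-(\rho-t)^2+o(1)},\qquad K\,P_k(H)^n\to\infty.
\]
On $H$ we have $d\bar P/dP_k\ge K^{-1+\chi-\delta-2\rho t}$. Any test $\phi$ with $\int\phi\,dP_k\ge1-P_k(H)/2$ therefore satisfies
\[
\int\phi\,dQ\ge u_1:=\tfrac12(1-\epsilon)K^{-1+\chi-\delta-2\rho t}P_k(H)=K^{-t^2-(\rho-h)^2-\delta+o(1)}.
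\]
Hence $1-F_k(u_1/2)\ge P_k(H)/2$. With probability tending to one, some class has all $U_{kl}\ge u_1/2$, and then $W\ge u_1/(2n)$. In the same way, $F_k(\pi_k/2)\le1/2$ gives $W\ge(1-\epsilon)/(2Kn)$ with probability tending to one. If $\beta>\beta^*$ and $\delta$ is small enough, these two bounds imply $W/\epsilon\to\infty$ in probability. Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\end{document}
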